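# How Much Malice Can a Decoy Absorb? Mixed Intent in Graphical Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How malicious can an advertiser become before a network designer loses the ability to divert it? Collins and Brown studied coordination games with $m$ edges and $2m$ agents, in which an adversary places $k$ impostors to maximize either converts or damage. We give the adversary weight $\lambda$ on damage and $1-\lambda$ on converts. In their model, where each component acts as a unit, the answer is $\lambda^*=1/(3-p)$ for every payoff gain $\alpha$. Here $p$ is the private cost of the inferior action. As $\lambda$ reaches $\lambda^*$, the budget against which all edges can be protected falls from about $2m$ to about $(\alpha+p)m$. For $p\le1/2$ and a fixed ratio $k/m\in(\alpha+p,2]$, we determine the optimal welfare loss over all topologies, for every $\lambda$, up to $O(\sqrt m)$. We also allow components to split, assuming $2\alpha+3p\le1$ and a fixed ratio $k/m\le1$. Outside an interval of $\lambda$ shorter than $0.014$, the optimal loss is then asymptotically that of a pure advertiser or that of a purely malicious adversary.

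## I. Introduction

An operator who knows what an attacker wants can offer it targets whose loss matters little. Collins and Brown [1] made this precise for graphical coordination games. They compared an *advertiser*, which wants many agents to adopt an inferior convention, with a *malicious* adversary, which wants to reduce welfare. The operator can divert an advertiser by packing all edges into one dense component and leaving the other agents isolated as decoys. A malicious adversary prefers the dense component. For each type, [1] finds the budget below which every edge can be protected. It also bounds the resulting welfare gaps and compares three particular topologies.

A competitor, however, may value both its own sales and a rival's losses. This paper asks whether the benefit of knowing its intent survives such mixed motives, and which networks exploit them best.

Blending self-interest with spite is a familiar device in auctions [2] and routing [3], and we borrow it from there. Earlier work on impostors in coordination games studies stabilizing the inferior convention [4], minimizing welfare on rings [5], and defending by adjusting perceived payoffs [6]. Topology design against a welfare-minimizing contagious attack is studied in [7]. To our knowledge, the design problem of [1] has not been considered for intermediate intents.

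We obtain three results.

- In the model of [1], the budget against which every edge can be protected jumps at malice $\lambda^*=1/(3-p)$. From $\lambda^*$ onward it equals its value under pure malice (Theorem 1).
- For $p\le1/2$ and moderately strong adversaries, we solve the design problem asymptotically over all graphs. Above $\lambda^*$, the operator can sometimes still protect a dense component by offering small components as bait (Theorem 2).
- If components may split, $2\alpha+3p\le1$, and $k\le m$, then bait stops working. Outside a narrow interval starting at $\lambda^*$, every intent is asymptotically as costly as one of the two pure types (Theorem 3).

## II. Model

### A. Model of agent and adversarial behavior

Fix $0<p<\alpha\le1$. The operator chooses a simple graph with $m$ edges and $2m$ agents. Each agent plays $x$ or $y$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays $1$ if both play $y$, and pays $0$ otherwise. Playing $y$ also costs an agent $p$.

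We identify a state with its set $S$ of *converted* agents, those playing $y$. Let $e(S)$ count the edges inside $S$ and $\partial(S)$ the edges leaving it. Define
$$h(S)=\alpha e(S)+(1+\alpha)\partial(S),\qquad f(S)=h(S)+p|S|.$$
Relative to the all-$x$ state, the sum of the agents' payoffs falls by
$$L(S)=2h(S)+p|S|.$$

The adversary observes the graph and attaches $K_i\in\mathbb Z_{\ge0}$ impostors to each agent $i$, at most $k$ in total. Each impostor adds $1$ to that agent's payoff from $y$. Up to a constant, the potential of the resulting game is $K(S)-f(S)$, where $K(S)=\sum_{i\in S}K_i$.

An adversary of *malice* $\lambda\in[0,1]$ maximizes $(1-\lambda)|S|+\lambda L(S)$. The types of [1], in the units used there, are $\lambda=0$ and $\lambda=1$. Equivalently, the adversary maximizes the *value*
$$V(S)=|S|+\tau h(S),\qquad \tau=\frac{2\lambda}{1-\lambda+\lambda p}.$$
The parameter $\tau$ increases from $0$ to $2/p$ with $\lambda$. Write $\theta=\alpha\tau$. Then
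$$\lambda=\lambda^*:=\frac1{3-p}\iff\tau=1\iff\theta=\alpha .$$

### B. Learning and Emergent Behavior

Log-linear learning selects potential maximizers in the long run [8]. As in [1], ties between maximizers favor the adversary. An *attack* is a state that the adversary can induce in this way. We consider two versions.

**Definition 1.** In the *uniform model* of [1], all agents of a component take the same action. A component $c$ with $m_c$ edges and $n_c$ agents then costs
$$k_c=\lceil\alpha m_c+pn_c\rceil$$
impostors to convert, and an attack is a union of components of total cost at most $k$. In the *unrestricted model*, an attack is any set maximizing $K(S)-f(S)$ over all sets of agents, for some feasible $K$.

A *best response* is an attack of maximum value, with ties resolved toward larger loss. Its loss, minimized over all graphs, is denoted $L^*(\lambda,k)$ in the uniform model and $\hat L^*(\lambda,k)$ in the unrestricted model. A *security strategy* is a graph that is optimal for $\lambda=1$.

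An isolated agent has cost $1$, value $1$ and loss $p$. Call a component *edged* if $m_c\ge1$. Compared with spending $k_c$ impostors on isolated agents, converting it yields the extra value and extra loss
$$\sigma_c=n_c+\theta m_c-k_c,\qquad w_c=2\alpha m_c+pn_c-pk_c .$$
For a family $P$ of edged components, $k(P),m(P),n(P),\sigma(P),w(P)$ denote the corresponding sums. An attack that converts $P$ and some isolated agents, leaving $z$ impostors unspent, has
$$V=k-z+\sigma(P),\qquad L=p(k-z)+w(P).\tag{1}$$

A *near-clique* with $e$ edges is obtained from the smallest complete graph with at least $e$ edges by deleting the excess edges from a Hamilton path. It is connected and has $O(\sqrt e)$ agents. Following [1], COMPLETE is a near-clique with $m$ edges, LINE is a path with $m$ edges, and SPARSE is a perfect matching. All remaining agents are isolated. Throughout, $I$ is the number of isolated agents, and $d$ is the least integer with $\binom d2\ge m$.

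## III. Our Contributions

In the uniform model, let $k_{\max}(\lambda)$ be the least $k$ for which, on every graph, the best response converts an edged component.

**Theorem 1.** *In the uniform model, for all $0<p<\alpha\le1$ and $m\ge1$:*

*(a) If $\lambda\ge\lambda^*$, then $k_{\max}(\lambda)=\lceil\alpha m+p(m+1)\rceil$.*

*(b) If $\lambda<\lambda^*$ and $(\alpha-\theta)m\ge2d$, then*
$$k_{\max}(\lambda)=2m-2d+\lceil\alpha m+pd\rceil-\lfloor\theta m\rfloor .$$

The proof is in Appendix B. At $\lambda=0$ and $\lambda=1$ these are the formulas of [1, Theorem 1]. For fixed $\lambda<\lambda^*$, the condition in (b) holds for large $m$, and $k_{\max}/m\to2+\alpha-\theta>2$. At $\lambda^*$ the limit drops to $\alpha+p$.

We next determine how much welfare is lost. From here on $k=\lfloor\kappa m\rfloor$, the parameters $\alpha,p,\kappa,\lambda$ are fixed, and $m$ is large. Implied constants depend only on these parameters.

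**Definition 2.** For $\kappa>\alpha+p$, an edged connected graph $c$ is *costly* if $\gamma_c:=k_c/m_c>\kappa$, and *cheap* otherwise.

Since $k_c<(\alpha+p)m_c+2$, a costly graph has fewer than $2/(\kappa-\alpha-p)$ edges. There are therefore finitely many. If $p\le1/2$ and $\theta\ge\alpha$, then $\sigma_c>0$ by (5) below, and for costly $c$ we set
$$r_c=\frac{\sigma_c}{k_c},\qquad b_c=b(r_c),\qquad t_c=\frac{\kappa-b_c}{\gamma_c-b_c}\in(0,1),$$
where $b(r)=\max\{0,\ \alpha-(\theta-\alpha)/r\}$. Let
$$\xi=\min\Big\{(2-p)\alpha,\ \min_{c\text{ costly}}\frac{t_cw_c}{m_c}\Big\}>0,\tag{2}$$
where an empty minimum is $+\infty$.

**Theorem 2.** *In the uniform model, let $p\le1/2$ and $\alpha+p<\kappa\le2$. Put $\nu=(2+\alpha-\theta-\kappa)/(2-p)$. Then $L^*(\lambda,k)=\ell(\lambda)m+O(\sqrt m)$, where*
$$\ell(\lambda)=\begin{cases}p\min\{\kappa,\,2-\nu\},&\lambda<\lambda^*,\\ p\kappa+\xi,&\lambda\ge\lambda^*.\end{cases}$$
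*The function $\ell$ has exactly one discontinuity, an upward jump at $\lambda^*$.*

*Proof.* The lower bounds are Lemmas 1 and 2 in the Appendix. We construct graphs that match them.

Let $\lambda<\lambda^*$. Since $k\le2m<k_{\max}(\lambda)$, Theorem 1 supplies a graph with loss at most $pk$. If $2-\nu<\kappa$, put all edges in one component with $N=\lfloor\nu m\rfloor-1$ agents instead. This is possible because $0<\nu<1$. By (1), an attack containing that component has value at most
$$\kappa m+(1-p)N-(\alpha-\theta)m<2m-N=I.$$
As $I\le k$, the best response converts exactly the isolated agents. Its loss is $p(2-\nu)m+O(1)$.

Let $\lambda\ge\lambda^*$. By (1), COMPLETE loses at most $pk+(2-p)\alpha m+pd$. Now fix a costly $c$. If $b_c=0$, use $\lfloor m/m_c\rfloor$ copies of $c$ and $O(1)$ disjoint edges. Every attack then loses at most
$$pk+kw_c/k_c+O(1)=pk+t_cw_cm/m_c+O(1).$$

If $b_c>0$, use $j=\lceil(t_cm+C\sqrt m)/m_c\rceil$ copies of $c$ as bait, where $C$ is a large constant. Put the other $e=m-jm_c$ edges in a near-clique $G$. Since $t_c\gamma_c+(1-t_c)b_c=\kappa$, we have $jk_c<k$ and
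$$jk_c+b_ce\ge k+(\gamma_c-b_c)C\sqrt m.\tag{3}$$
In particular, $k-jk_c\le e\le2e-n_G\le I$. The adversary can therefore convert all the bait and spend its remaining impostors on isolated agents, obtaining value $k+r_cjk_c$.

On the other hand, $k_G\ge\alpha e$ gives $k_G-\sigma_G/r_c\ge b_ce-d/r_c$. An attack containing $G$ thus has value at most
$$k+\sigma_G+r_c(k-k_G)\le k+r_c(k-b_ce)+d.$$
By (3), this is less than $k+r_cjk_c$ when $C$ is large. So $G$ is not converted, and the loss is at most $pk+jw_c=pk+t_cw_cm/m_c+O(\sqrt m)$.

Both branches of $\ell$ are continuous. As $\lambda\uparrow\lambda^*$, we have $\nu\to(2-\kappa)/(2-p)\le2-\kappa$, so $\ell(\lambda)\to p\kappa<\ell(\lambda^*)$. ∎

In the bait design, the adversary can afford $G$ and prefers it to isolated agents. It declines because it would have to pay for all of $G$ and give up too much bait. The next theorem shows what happens when it can convert part of a component.

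For integers $j\ge1$, let $\eta_j=\lceil\alpha j\rceil-\alpha j$, and put
$$\varepsilon=\sup\big(\{0\}\cup\{\eta_j/j:\eta_j<p\}\big).$$

**Theorem 3.** *In the unrestricted model, let $2\alpha+3p\le1$ and $0<\kappa\le1$.*

*(a) If $\lambda<1/(3-p)$, then $\hat L^*(\lambda,k)=pk$ for all large $m$.*

*(b) If $\lambda>1/(3-p-2\varepsilon)$, then*
$$\hat L^*(\lambda,k)=m\min\{(2\alpha+2p)\kappa,\ p\kappa+(2-p)\alpha\}+O(m^{3/4}).$$
*In particular, in case (b) every security strategy is optimal up to $O(m^{3/4})$.*

We do not determine the loss on the closed interval between (a) and (b), but this interval is short. If $\eta_j<p$, then $\alpha j>1-p$, so $\varepsilon\le\alpha p/(1-p)$. The hypotheses give $p<1/5$ and $\alpha p\le1/24$. Hence $\varepsilon\le5/96$, and the interval has length less than $0.014$. It is the single point $\lambda^*$ whenever $\alpha$ is a fraction with denominator at most $1/p$, because then $\varepsilon=0$.

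*Proof.* We use the description of attacks in Lemma 3 of the Appendix. In particular, every affordable union of components is an attack.

(a) In COMPLETE, a nonempty set $T$ of non-isolated agents has $h(T)\ge\alpha(d-3)|T|/2$. Since $\tau<1$, for large $m$ we get $V(T)<h(T)$, which is less than the number of impostors $T$ requires. Every attack that converts a non-isolated agent thus has value below $k$. The best response converts $k\le I$ isolated agents and causes loss $pk$.

Conversely, $L\ge pV\ge p|S|$ for every state $S$. It therefore suffices to find, on any graph, an attack converting at least $k$ agents. An edged tree component has $k_c\le m_c<n_c$. Convert such trees one at a time. If some tree $c$ does not fit in the budget, at most $m_c-1$ impostors remain. By (6) below, they can all be spent on isolated agents. If all the trees fit, add isolated agents until either the budget or the supply runs out. In the latter case at least $m\ge k$ agents are converted, since a graph with $2m$ vertices and $m$ edges has at least $m$ tree components, counting isolated vertices.

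(b) On SPARSE, attacks consist of whole edges, each of cost $1$. The loss is at most $(2\alpha+2p)k$. On COMPLETE, the non-isolated part $T$ of an attack satisfies $f(T)\le\alpha m+pd$ by Lemma 3. The loss is at most
$$2f(T)+p(k-f(T))\le pk+(2-p)(\alpha m+pd).$$
These upper bounds hold for every $\lambda$.

For the lower bound, Lemma 4 lets us assume $1/(1-\varepsilon)<\tau\le2$. Take any graph and a best response $S$. Let $k-u$ be the number of impostors required by its non-isolated part, so that $S$ contains $\min\{u,I\}$ isolated agents. If $u\le m^{3/4}$, Lemma 5 gives $L(S)\ge(2\alpha+2p)(k-m^{3/4})$.

Otherwise, by Lemma 6, only $e_0=O(m^{3/4})$ edges have no endpoint in $S$. If $u\le I$, Lemma 5 gives $L(S)\ge pk+(2-p)\alpha(m-e_0)$. If $u>I$, every unconverted agent has a neighbor, so there are at most $\partial(S)+2e_0$ of them. Since $h(S)=\alpha(m-e_0)+\partial(S)$,
$$L(S)\ge2\alpha(m-e_0)+2\partial(S)+p\big(2m-\partial(S)-2e_0\big)\ge(2\alpha+2p)(m-e_0).$$
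As $k\le m$, the lower bound holds in every case. The last assertion follows because no attack on a security strategy causes more loss than $\hat L^*(1,k)$. ∎

## IV. Simplified Example

Suppose that $2\alpha+3p\le1$ and $2/3\le\kappa<1$. A component with $m_c\ge2$ has $k_c\le\lceil m_c/2\rceil\le2m_c/3$, so the only costly graph is a single edge. It has $\gamma_c=1$, $r_c=1+\theta$ and $w_c=2\alpha+p$. For $\lambda\ge\lambda^*$, Theorem 2 becomes
$$\ell(\lambda)=p\kappa+\min\Big\{(2-p)\alpha,\ (2\alpha+p)\frac{\kappa-b}{1-b}\Big\},\qquad b=\max\Big\{0,\frac{2\alpha-\theta(1-\alpha)}{1+\theta}\Big\}.$$
Here $b=0$ exactly when $\lambda\ge1/(2-\alpha-p)$.

Take $\alpha=0.4$, $p=0.05$ and $\kappa=0.7$, so that $\lambda^*\approx0.339$ and $\varepsilon=0$. The limiting losses per edge are as follows.

| Malice | Uniform model | Design attaining it | Unrestricted model |
|---|---|---|---|
| $\lambda<\lambda^*$ | 0.035 | COMPLETE | 0.035 |
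| $\lambda\downarrow\lambda^*$ | 0.460 | near-clique, with 50% of edges as bait | 0.630 |
| $\lambda=1/2$ | 0.568 | near-clique, with 63% of edges as bait | 0.630 |
| $\lambda\ge20/31$ | 0.630 | SPARSE | 0.630 |

In the middle two rows, the optimal uniform-model design combines COMPLETE and SPARSE. In the unrestricted model, crossing $\lambda^*$ multiplies the loss by $18$, and further malice has no first-order effect.

## Appendix

### A. Notation

By the definition of $k_c$, every edged component satisfies
$$-1<\sigma_c-(\theta-\alpha)m_c-(1-p)n_c\le0.\tag{4}$$
If $p\le1/2$, then $(1-p)n_c\ge1$, and so
$$k_c-n_c<\alpha m_c,\qquad\sigma_c>(\theta-\alpha)m_c,\qquad w_c>(2-p)\alpha m_c.\tag{5}$$
Counting agents gives
$$I=\sum_{c\text{ edged}}(2m_c-n_c)\ge\sum_{c\text{ edged}}(m_c-1).\tag{6}$$

The *pieces* of a set $S$ are the components of the subgraph it induces. Its *price* is $\pi(S)=\sum_C\lceil f(C)\rceil$, summed over its pieces. We call $S$ *closed* if $f(T)\ge f(S)$ for all $T\supseteq S$. The function $f$ is additive over disjoint sets with no edges between them. In particular, unions of components are closed, and adding or removing isolated agents preserves closedness.

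### B. Proof of Theorem 1

The best attack on isolated agents alone has value $\min\{k,I\}$. If $k_c\le k$, converting $c$ and as many isolated agents as possible has value
$$\min\{k+\sigma_c,\ I+n_c+\theta m_c\}.\tag{7}$$
Every component has $k_c\le k_1:=\lceil\alpha m+p(m+1)\rceil$.

(a) For $k<k_1$, the path in LINE is unaffordable. Let $k=k_1$ and take any graph. If some $\sigma_c>0$, then (7) exceeds $\min\{k,I\}$.

Otherwise (4) gives $(1-p)n_c<1$ for every edged $c$. Hence $2m_c<n_c^2<n_c/(1-p)$, and summing over components yields $I<2pm<k$. Since $k\ge I+1$ and $\sigma_c>-1$, the value (7) exceeds $I$. In both cases an edged component is converted.

(b) Let $k_0$ be the claimed value and $G$ the near-clique of COMPLETE. Then $k_0=\lceil2m-d-\sigma_G\rceil$, and $\sigma_G<0$ by (4). If $k<k_0$, an attack containing $G$ has value at most $k+\sigma_G<\min\{k,2m-d\}$. So $G$ is not converted.

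Now let $k=k_0$ and take any graph. The hypothesis gives $k_0\ge2m+pd$, so $k_0\ge k_1$. It suffices to find an edged $c$ with $I-\sigma_c\le k_0$. Then (7) is at least $I$, and a tie is resolved toward converting edges, because $L=pV+(2-p\tau)h$ and $p\tau<2$.

If there is only one edged component, then $n_c\ge d$ and
$$I-\sigma_c=2m-2n_c+\lceil\alpha m+pn_c\rceil-\theta m.$$
This decreases with $n_c$, so it is at most $k_0$.

If there are several, identifying one agent from each of two of them produces a simple graph with $m$ edges. So at least $d+1$ agents are non-isolated. Choose $c$ with $m_c\le m/2$. By (4),
$$I-\sigma_c<2m-d+(\alpha-\theta)m/2\le2m-2d+(\alpha-\theta)m\le k_0.\qquad∎$$

### C. Lemmas for Theorem 2

Assume the hypotheses of Theorem 2, and fix any graph and a best response with loss $L$. Let $P$ and $R$ be the converted and unconverted edged components. Put $u=k-k(P)$. The best response converts $\min\{u,I\}$ isolated agents and leaves $z=\max\{0,u-I\}$ impostors unspent.

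Both lemmas use the following *comparison attack*. Suppose every $c\in R$ has $k_c>\sqrt m$. Then $|R|\le2\sqrt m$, because $k_c\le2m_c$. For large $m$, all members of $R$ are cheap. The cheap components have integer total cost at most $\kappa m$, so all of them can be converted together.

After converting them, go through a list consisting of all costly components and possibly some isolated agents. Convert each item in turn, and stop at the first that does not fit. If such a stop occurs, only $O(1)$ impostors are unspent. Let $D\subseteq P$ be the costly components left out. This attack is no better than the best response, so (1) gives
$$\sigma(D)\ge\sigma(R)+z-O(1).\tag{8}$$

**Lemma 1.** *If $\lambda<\lambda^*$, then $L\ge p\min\{\kappa,2-\nu\}\,m-O(\sqrt m)$.*

*Proof.* If $z\le\sqrt m$, this follows from (1) and (5). Suppose $z>\sqrt m$. All isolated agents are then converted, so
$$L=2\alpha m(P)+p(2m-n(R)),\qquad n(R)=z+2m-k+k(P)-n(P).\tag{9}$$
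If $R$ is empty, we are done. Otherwise each $c\in R$ has $k_c>z$, since it could be added to the attack if not.

Run the comparison attack with all isolated agents on the list. It stops, because the whole graph is unaffordable. By (8) and (4),
$$z\le\sigma(D)+(\alpha-\theta)m(R)-(1-p)n(R)+O(\sqrt m).$$
Moreover, $\sigma(D)+k(P)-n(P)\le\alpha m(P)$. Indeed, a member of $D$ contributes $\theta m_c$, and any other member of $P$ contributes less than $\alpha m_c$ by (5). Substituting into the second identity of (9) gives
$$(2-p)n(R)\le(2+\alpha-\theta-\kappa)m+\theta m(P)+O(\sqrt m).$$
Thus $n(R)\le\nu m+\alpha m(P)+O(\sqrt m)$, and the first identity of (9) finishes the proof. ∎

**Lemma 2.** *If $\lambda\ge\lambda^*$, then $L\ge(p\kappa+\xi)m-O(\sqrt m)$.*

*Proof.* By (2) and (5),
$$w_c\ge\xi m_c\ \text{ for all edged }c,\qquad w_c\ge\xi m_c/t_c\ \text{ for costly }c.\tag{10}$$
Since $t_c\le\kappa/\gamma_c$, it follows that $w_c\ge\xi k_c/\kappa$ for both cheap and costly $c$. If $u\le\sqrt m$, then $L\ge(p+\xi/\kappa)(k-u)$, which suffices.

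If $R$ is empty, then either $z=0$ and $L\ge pk+\xi m$, or every agent is converted and $L=(2\alpha+2p)m\ge pk+\xi m$.

So assume $u>\sqrt m$ and $R\neq\emptyset$. Each $c\in R$ has $k_c>u$. Otherwise, exchanging at most $k_c$ isolated agents for $c$ would gain at least $\sigma_c>0$.

Run the comparison attack with only the costly components listed, in nonincreasing order of $r_c$. This is the usual greedy order for a knapsack. The attack stops because $k(P)+k(R)>k$. Let $a$ be the component at which it stops, and put $r=r_a$, $b=b(r)$ and $\rho=1+r$. The number $r$ belongs to a fixed finite set of positive numbers, and
$$k(R)+k(P)-k(D)=k-O(1).\tag{11}$$

*Step 1: every edged $c$ satisfies $k_c-\sigma_c/r\le bm_c+2\rho/r$.* We have
$$rk_c-\sigma_c\le(\rho\alpha-\theta)m_c+(\rho p-1)n_c+\rho .$$
If $\rho p\le1$, the claim follows from $\rho\alpha-\theta\le rb$.

If $\rho p>1$, then $n_c\le m_c+1$ bounds the right side by $(\rho(\alpha+p)-1-\theta)m_c+2\rho$. It suffices to show that $\rho(\alpha+p)\le1+\theta$. Use the identity $\rho k_a=n_a+\theta m_a$. If $n_a\le m_a$, the inequality follows from $k_a>(\alpha+p)m_a$. If $n_a=m_a+1$, it follows from $\rho p>1$ and
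$$\rho(\alpha+p)m_a+\rho p\le\rho k_a=(1+\theta)m_a+1.$$

Summing Step 1 over $R$ and applying (8), we obtain
$$k(R)\le b\,m(R)+\sigma(D)/r+O(\sqrt m).\tag{12}$$

*Step 2: $z=O(\sqrt m)$.* The greedy order gives $\sigma(D)/r\le k(D)$. By (11) and (12), $u\le b\,m(R)+O(\sqrt m)$. Here $b\le1$, while $I\ge m(R)-|R|$ by (6). This proves the step.

*Step 3: $w(P)\ge\xi m-O(\sqrt m)$.* Combine (11) and (12), and subtract $bm=b\,m(P)+b\,m(R)$:
$$(\kappa-b)m\le\sum_{c\in P\setminus D}(k_c-bm_c)+\sum_{c\in D}\Big(\frac{\sigma_c}{r}-bm_c\Big)+O(\sqrt m).$$
Since $\kappa-b>p$, it suffices to bound each summand by $(\kappa-b)w_c/\xi$. There are three cases.

- If $c$ is cheap, its summand is at most $(\kappa-b)m_c$, and (10) applies.
- If $c\in P\setminus D$ is costly, then $r_c\ge r$, so $b_c\ge b$ and $t_c\le(\kappa-b)/(\gamma_c-b)$. Its summand is at most $(\kappa-b)m_c/t_c$, and (10) applies.
- If $c\in D$, then $r_c\le r$. The function $s\mapsto s\,b(s)$ is $\alpha$-Lipschitz, and $t_c\gamma_c+(1-t_c)b_c=\kappa$. Therefore
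$$t_c\gamma_cr_c+(1-t_c)rb\le\kappa r_c+\alpha(r-r_c)\le\kappa r.$$
This rearranges to $\sigma_c/r-bm_c\le(\kappa-b)m_c/t_c$, and (10) applies again.

Steps 2 and 3, together with (1), prove the lemma. ∎

### D. Lemmas for Theorem 3

The next lemma describes all attacks on an arbitrary graph. Its rounding step extends the evenly spaced placements used on rings in [4], [5]. Unlike those placements, it may put several impostors on one agent, as [1] allows.

**Lemma 3.** *In the unrestricted model, $S$ is an attack if and only if $S$ is closed and $\pi(S)\le k$.*

*Proof.* Suppose $S$ maximizes $K-f$. Comparison with supersets shows that $S$ is closed. Comparison with $S\setminus C$ shows that $K(C)\ge f(C)$ for each piece $C$. Hence $\pi(S)\le k$.

For the converse, write
$$f(T)=\sum_{i\in T}\Big(p+\frac\alpha2\deg i\Big)+\Big(1+\frac\alpha2\Big)\partial(T),$$
which shows that $f$ is submodular. Fix a piece $C$ of $S$. For $i\in C$, let $o_i$ count the neighbors of $i$ outside $C$, and put $q_i=p+\frac\alpha2\deg i+(1+\frac\alpha2)o_i$. Then $q(C)=f(C)$. For $A\subseteq C$,
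$$f(C)-f(C\setminus A)=q(A)-\Big(1+\frac\alpha2\Big)e(A,C\setminus A),$$
where $e(\cdot,\cdot)$ counts edges between two sets.

Root a spanning tree of $C$, and let $C_i$ be the subtree rooted at $i$. Define $K$ on $C$ by $K(C)=\lceil q(C)\rceil$ and $K(C_i)=\lfloor q(C_i)\rfloor$ for each non-root $i$. All $K_i$ are nonnegative integers, because the floor function is superadditive.

Let $\phi_i=q(C_i)-K(C_i)$. This lies in $[0,1)$, except at the root, where it is at most $0$. The difference $q_i-K_i$ equals $\phi_i$ minus the sum of $\phi$ over the children of $i$. When these differences are summed over $A$, positive terms survive only at agents whose parent lies outside $A$. Thus $q(A)-K(A)\le e(A,C\setminus A)$, and so
$$K(A)\ge f(C)-f(C\setminus A).$$

Do this on every piece, and place no impostors elsewhere. This uses $\pi(S)$ impostors and gives $S$ at least the potential of each of its subsets. For an arbitrary set $T$, we have $K(T)=K(T\cap S)$. Submodularity and closedness give
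$$f(T)\ge f(T\cap S)+f(T\cup S)-f(S)\ge f(T\cap S).$$
Hence $S$ maximizes the potential. ∎

**Lemma 4.** *For a fixed graph and budget, the loss of the best response is nondecreasing in $\lambda$.*

*Proof.* Let $S,S'$ be best responses for $\lambda<\lambda'$. Then
$$(1-\lambda)(|S|-|S'|)\ge\lambda(L(S')-L(S)),$$
$$\lambda'(L(S')-L(S))\ge(1-\lambda')(|S|-|S'|).$$
Multiply these by $1-\lambda'$ and $1-\lambda$, respectively, and add. The result is $(\lambda'-\lambda)(L(S')-L(S))\ge0$. ∎

**Lemma 5.** *Let $2\alpha+3p\le1$. If $C$ induces a connected subgraph and is not an isolated agent, then*
$$L(C)\ge(2\alpha+2p)\lceil f(C)\rceil,\qquad L(C)\ge p\lceil f(C)\rceil+(2-p)\alpha\big(e(C)+\partial(C)\big).$$

*Proof.* We omit the argument $C$. If $\partial\ge1$, then $L=f+h>\lceil f\rceil$, and $2\alpha+2p<1$ gives the first inequality. If $\partial=0$ and $e=1$, it holds with equality. If $\partial=0$ and $e\ge2$, then $f\le(\alpha+3p/2)e\le e/2$. Therefore
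$$(2\alpha+2p)\lceil f\rceil\le(\alpha+p)(e+1)\le2\alpha e+2p\le L.$$

For the second inequality, $\lceil f\rceil<h+p|C|+1$ gives
$$L-p\lceil f\rceil>(2-p)h+p\big((1-p)|C|-1\big),\qquad h=\alpha(e+\partial)+\partial.$$
The term $p((1-p)|C|-1)$ is nonnegative if $|C|\ge2$. If $|C|=1$, it equals $-p^2$ and is outweighed by $(2-p)\partial\ge1$. ∎

**Lemma 6.** *Let $2\alpha+3p\le1$ and $1/(1-\varepsilon)<\tau\le2$. Let $S$ be a best response in the unrestricted model whose non-isolated part has price $k-u$, where $u>m^{3/4}$. Then $O(m^{3/4})$ edges have no endpoint in $S$.*

*Proof.* For $i\notin S$, let $\delta_i$ and $s_i$ count its neighbors outside and inside $S$, respectively. Put $Q=\{i\notin S:\delta_i\ge1\}$. We must bound $e(Q)$. Call $i\in Q$ a *hub* if $\delta_i>u/4$, and *light* otherwise. The number $H$ of hubs is at most $8m^{1/4}$.

Let $T$ be a light agent or a pair of adjacent light agents. Since $\alpha<1/2$, for large $m$ we have
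$$f(S\cup T)-f(S)\le(1+\alpha)u/2+2p\le u.$$
Choose $T'\supseteq T$, disjoint from $S$, to minimize $\Delta=f(S\cup T')-f(S)$. This increment is additive over the pieces of $T'$. Each piece contributes a nonnegative amount, because $S$ is closed. We may therefore take $T'$ connected.

The set $S\cup T'$ is closed, $0\le\Delta\le u$, and $\pi(S\cup T')\le\pi(S)+\lceil\Delta\rceil$. Since $\lceil\Delta\rceil\le u$, Lemma 3 lets the adversary add $T'$ by giving up at most $\lceil\Delta\rceil$ isolated agents. As $S$ is a best response,
$$(1-\tau p)|T'|+\tau\Delta\le\lceil\Delta\rceil.\tag{13}$$
Because $\tau>1$ and $\tau p<1/2$, this forces $|T'|=1$. So no two light agents are adjacent. Moreover, each light agent $i$ satisfies (13) with $\Delta=\beta+p$, where $\beta=(1+\alpha)\delta_i-s_i$. That is,
$$1+\tau\beta\le\lceil\beta+p\rceil.\tag{14}$$

We claim that every light agent has $s_i\ge\alpha\delta_i+1$. Otherwise $s_i\le\lceil\alpha\delta_i\rceil$. Then $\beta=j-\eta$ for an integer $j\ge\delta_i$, where $\eta=\eta_{\delta_i}$. There are two cases.

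- If $\eta\ge p$, then $\lceil\beta+p\rceil\le j<1+\tau\beta$.
- If $\eta<p$, then $\beta\ge j(1-\varepsilon)$, so $1+\tau\beta>j+1\ge\lceil\beta+p\rceil$.

Both contradict (14), which proves the claim.

Let $N$ be the number of light agents. We have $e(Q)\le H^2/2+\sum_{i\text{ light}}\delta_i$. Closedness of $S$ and the claim now give
$$0\le f(S\cup Q)-f(S)=\alpha e(Q)-\sum_{i\in Q}s_i+p|Q|\le\frac{\alpha H^2}2+pH-(1-p)N.$$
Hence $N\le H^2$. The unconverted neighbors of a light agent are all hubs, so $\delta_i\le H$ for each light $i$. It follows that $e(Q)\le H^2/2+H^3=O(m^{3/4})$. ∎
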